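\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Approximate Equilibrium Guarantee for Location-Diversity Vehicular Crowdsensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowdsensing platform can compute equilibrium detour lengths for its vehicles, but the available roads match these targets only approximately. Jaimes and Dina proved that the resulting routes form an approximate Nash equilibrium when the total weighted mismatch $\Delta$ is at most half of the total weighted target $S^*$. Their argument solves the best-response problem and then uses separate perturbation estimates for vehicles with positive and with zero targets. We replace it with one calculation, based on the arithmetic--geometric mean inequality and an algebraic identity. The setting is theirs: two or more vehicles share a budget $R$ in proportion to their weighted detours, weights are fixed, costs are linear, and vehicles with zero target are assigned no detour. We show that no vehicle gains more than $R\Delta^2/(S^*A_i^*)$ by changing its route, where $A_i^*$ is the total weighted target of the other vehicles. This implies their theorem with its stated constants, holds for every $\Delta$, and is of second order for every vehicle.
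\end{abstract}

\section{Introduction}
\label{sec:intro}

Vehicular crowdsensing reaches lightly traveled streets only if some drivers are paid to leave their shortest routes. In the location-diversity mechanism of Chintakunta, Wang and Jaimes~\cite{iccve2022}, vehicles divide a budget in proportion to their weighted detours, and the equilibrium of this game prescribes a detour length for each of them. A road of exactly that length rarely exists, so the routes actually assigned may leave a driver with a profitable alternative.

Jaimes and Dina~\cite{jd2026} add a routing stage to the mechanism and bound this profit. Their main theorem \cite[Th.~2]{jd2026}, restated below as Corollary~\ref{cor:jd}, applies when the total weighted gap between routes and targets is at most half of the total weighted target. Its proof starts from a piecewise formula for the best-response value, obtained by differentiation. Three estimates follow: one on that value for vehicles with zero target, one on its variation for the remaining vehicles, and one on the partial derivatives of the utility along a segment of profiles. A second-order bound for the remaining vehicles takes a further hypothesis and a further argument.

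We estimate the gain from a route change directly. The fraction of the budget that a vehicle does \emph{not} receive, multiplied by the fleet's total weighted detour, does not depend on that vehicle's route. The arithmetic--geometric mean (AM--GM) inequality therefore bounds all of its alternatives at once, and the bound rearranges into terms that are each quadratic in the gaps. Within the model of \cite{jd2026}, this gives the following.
\begin{itemize}
    \item \textbf{A single short argument.} One calculation covers all vehicles. It computes no best response, takes no derivative and invokes no equilibrium theorem.
    \item \textbf{A stronger guarantee.} As long as vehicles with zero target are assigned no detour, as in \cite{jd2026}, every vehicle's gain has a quadratic bound, with no restriction on the gaps (Theorem~\ref{thm:main}). Its leading constant cannot be lowered uniformly over all instances.
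    \item \textbf{The companion bounds.} The second-order refinement and the participation condition of \cite{jd2026} follow from the same quantities in a few lines each.
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:targets} recall the model and the mechanism, which are due to \cite{iccve2022,jd2026}. The new proof is in Section~\ref{sec:incentives:theorem}, and nothing after that subsection is needed for it.

\section{Related Work}
\label{sec:related}

Three lines of work bear on the argument: exact equilibria of proportional-reward games, estimates near those equilibria, and games with finitely many effort levels.

\textit{Proportional rewards.} The continuous game is Tullock's lottery contest~\cite{tullock1980} with linear costs, whose asymmetric equilibrium goes back to Hillman and Riley~\cite{hillman1989}. Yang et al.~\cite{yang2012} derive it for crowdsensing, with the active-set rule used below. Working with shares and the total effort is the approach of Cornes and Hartley~\cite{cornes2005}, and we borrow these coordinates. The square-root form of the best response is also standard; see, for example, \cite{ghosh2023lottery}. Our AM--GM step is an elementary form of that optimization and takes the place of \cite[Lemma~2]{jd2026}.

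\textit{Profiles near an equilibrium.} The closest work is \cite{jd2026}, from which we take the problem, the measure of the gaps, and the use of the active-set rule to bound the costs of inactive vehicles from below. For identical players with convex costs, Ghosh~\cite[Lemma~14]{ghosh2023convex} shows that a profile is an approximate equilibrium, with an error linear in the distance, when both the profile and its best responses are near the equilibrium. He et al.~\cite{he2024} use Lipschitz estimates to pass from errors in shares to errors in utility. That the loss is locally quadratic near a smooth interior optimum is familiar, and \cite[Prop.~3]{jd2026} quantifies it for this game. What we add is the decomposition \eqref{eq:identity} and the explicit bound it gives at any distance from the targets.

\textit{Discrete efforts.} Bil\`o et al.~\cite{bilo2025} study mixed equilibria of contests with finitely many effort levels, and Bichler, Ghosh and Sahitaj~\cite{bichler2026} give an approximation scheme for player-specific menus. Those papers look for an equilibrium, whereas here a pure profile is given and its stability has to be certified.

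\section{System Model}
\label{sec:model}

\subsection{Vehicles and Routes}

There are $M\ge2$ vehicles $w_1,\dots,w_M$. Each $w_i$ has a set of feasible routes that contains a shortest route, called its \emph{default route}. The \emph{deviation} $t_i\ge0$ of a route is its length in excess of the default. The vehicle also has a cost $c_i>0$ per unit of deviation and a fixed diversity weight $x_i>0$. How the weights and the feasible sets arise from the road network plays no role below.

\subsection{Payments and the Route Game}

Write $s_i=x_it_i$ for the \emph{weighted deviation} and $k_i=c_i/x_i$ for the \emph{effective cost}. A budget $R>0$ is divided in proportion to the weighted deviations, so that $w_i$ has utility
\begin{equation}
u_i=\frac{s_i}{\sum_j s_j}\,R-k_is_i ,
\label{eq:utility}
\end{equation}
where the fraction is read as $0$ if no vehicle deviates. A profile of feasible routes is an \emph{$\boldsymbol{\varepsilon}$-Nash equilibrium} if no $w_i$ can raise $u_i$ by more than $\varepsilon_i$ by switching to another feasible route while the other routes stay fixed.

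\section{Deviation Targets and Recommended Routes}
\label{sec:targets}

\subsection{Stage 1: Targets}

Number the vehicles so that $k_1\le\dots\le k_M$, and let $h\ge2$ be the largest index for which
\begin{equation}
(i-1)k_i<k_1+\dots+k_i\qquad\text{for } i=2,\dots,h .
\label{eq:active}
\end{equation}
The vehicles in $H=\{1,\dots,h\}$ are \emph{active}, and the others are \emph{inactive}. With $K_H=\sum_{j\in H}k_j$, put
\[
S^*=\frac{(h-1)R}{K_H},\qquad a_i=\frac{(h-1)k_i}{K_H}=\frac{k_iS^*}{R}.
\]
The \emph{target} of $w_i$ is $t_i^*=s_i^*/x_i$, where $s_i^*=(1-a_i)S^*$ for $i\in H$ and $s_i^*=0$ otherwise.

Inequality \eqref{eq:active} at $i=h$ gives $a_i<1$ on $H$. If $h<M$, its failure at $i=h+1$ reads $(h-1)k_{h+1}\ge K_H$, so $a_i\ge1$ outside $H$. Also, $\sum_{i\in H}(1-a_i)=h-(h-1)=1$. Setting $b_i=\min\{a_i,1\}\in(0,1]$, we therefore have
\begin{equation}
\sum_j s_j^*=S^*,\qquad A_i^*:=\sum_{j\ne i}s_j^*=b_iS^*\quad\text{for all } i .
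\label{eq:targets}
\end{equation}

\subsection{Stage 2: Recommendations}

The router of \cite{jd2026} chooses feasible routes for the active vehicles and leaves the inactive ones on their default routes. We use nothing else about it, so we call \emph{any} profile of feasible routes a \emph{recommendation} if its deviations $\hat t_i$ vanish for $i\notin H$. Its individual and aggregate gaps are
\[
e_i=|\hat t_i-t_i^*|,\qquad \Delta=\sum_j x_je_j .
\]

\section{Incentive Analysis}
\label{sec:incentives}

We first prove the quadratic bound and read off the theorem of Jaimes and Dina. We then derive their two companion bounds.

\subsection{Approximate Equilibrium}
\label{sec:incentives:theorem}

\begin{theorem}
\label{thm:main}
Every profile of feasible routes with $\hat t_i=0$ for all $i\notin H$ is an $\boldsymbol{\varepsilon}$-Nash equilibrium with
\begin{equation}
\varepsilon_i=\frac{R}{b_i}\left(\frac{\Delta}{S^*}\right)^2=\frac{R\,\Delta^2}{S^*A_i^*},\qquad i=1,\dots,M .
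\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Measure utilities in units of $R$ and weighted deviations in units of $S^*$, so that $R=S^*=1$ and $k_i=a_i$. Let $w_i$ change its route, and write $b=b_i$. Let $A$ be the total weighted deviation of the other vehicles, $S$ and $S'$ that of the whole fleet before and after the change, and $q,q'\in[0,1]$ the corresponding fractions of the budget not paid to $w_i$. Then
\[
qS=q'S'=A ,
\]
even if a total is zero, since $A=0$ in that case.

The gain from the change is $g=q-q'-a_i(S'-S)$. Replacing $a_i$ by $b$ cannot lower this expression: an active vehicle has $a_i=b$, and an inactive one has $a_i\ge b$ and $S'\ge A=S$. By AM--GM, $q'+bS'\ge2\sqrt{bA}$. Hence
\begin{align}
g&\le q+bS-2\sqrt{bA}\notag\\
 &=q(S-1)^2-(A-b)(S-1)+\big(\sqrt A-\sqrt b\big)^2 ,
\label{eq:identity}
\end{align}
where the equality follows from $q(S-1)^2=AS-2A+q$.

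Let $\beta=x_i(\hat t_i-t_i^*)$ be the signed weighted gap of $w_i$, and let $\alpha$ be the sum of those of the other vehicles. Then $|\alpha|+|\beta|\le\Delta$, and \eqref{eq:targets} gives $A-b=\alpha$ and $S-1=\alpha+\beta$. Using $q\le1$ in \eqref{eq:identity}, and then $b\le1$, we obtain
\begin{align}
g&\le\beta(\alpha+\beta)+\frac{\alpha^2}{(\sqrt A+\sqrt b)^2}
\label{eq:fine}\\
 &\le\frac{|\alpha\beta|+\beta^2+\alpha^2}{b}\le\frac{\Delta^2}{b}.\notag
\end{align}
In the original units this is \eqref{eq:main}.
\end{proof}

\begin{corollary}[{Jaimes and Dina \cite[Th.~2]{jd2026}}]
\label{cor:jd}
A recommendation with $\Delta\le S^*/2$ is an $\boldsymbol{\varepsilon}$-Nash equilibrium with
\begin{align}
\varepsilon_i&=R\left(\frac{\Delta}{S^*}\right)^2, && i\notin H,\label{eq:jdinactive}\\
\varepsilon_i&=\frac{R}{S^*}\left(\frac{\Delta}{a_i}+2\Delta+2x_ie_i\right)+c_ie_i, && i\in H.\label{eq:jdactive}
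\end{align}
\end{corollary}

\begin{proof}
For $i\notin H$ we have $b_i=1$, so \eqref{eq:main} is \eqref{eq:jdinactive}. For $i\in H$ we have $b_i=a_i$, so \eqref{eq:main} is at most $R\Delta/(2a_iS^*)$, which is half of the first term of \eqref{eq:jdactive}.
\end{proof}

If every active vehicle is routed within a tolerance $\delta$ of its target, then $\Delta\le\delta\sum_{j\in H}x_j$. For fixed costs, weights and budget, Theorem~\ref{thm:main} then gives $\max_i\varepsilon_i=O(\delta^2)$, with an explicit constant valid for all $\delta\ge0$.

\subsection{Second-Order Refinement}
\label{sec:incentives:second}

Proposition~3 of \cite{jd2026} is a second-order bound of a different form, proved there under the condition
\[
\Delta\le\tfrac12\min\{1,(1-a_i^2)/a_i^2\}\,A_i^* .
\]
It follows from \eqref{eq:fine} using only the first entry of this minimum. For a recommendation and $i\in H$, let $\hat S=\sum_jx_j\hat t_j$, $\hat A_i=\hat S-x_i\hat t_i$, and
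\[
T_i=\min\Big\{\hat S,\sqrt{R\hat A_i/k_i}\Big\},\quad
\Lambda_i=\max\Big\{1,\frac{1}{\sqrt2\,a_i}\Big\}.
\]

\begin{proposition}
\label{prop:second}
If $i\in H$ and the recommendation satisfies $\Delta\le A_i^*/2$, then $T_i\ge S^*/2$, and a route change gains $w_i$ at most $R(x_ie_i+\Lambda_i\Delta)^2/T_i^2$.
\end{proposition}

\begin{proof}
Use the units and notation of the proof of Theorem~\ref{thm:main}, in which $T_i=\min\{S,\sqrt{A/b}\}$. The hypothesis gives $S\ge1/2$ and $1/2\le A/b\le3/2$. Thus $T_i\ge1/2$, $T_i^2\le A/b\le2$, and $(\sqrt A+\sqrt b)^2\ge2A$. By \eqref{eq:fine},
\[
T_i^2g\le2|\beta|\Delta+\frac{\Delta^2}{2b}\le\big(|\beta|+\Lambda_i\Delta\big)^2 ,
\]
because $\Lambda_i\ge1$ and $\Lambda_i^2\ge\Lambda_i\ge1/(2b)$.
\end{proof}

\subsection{Participation}
\label{sec:incentives:participation}

The participation condition of \cite{jd2026} reuses the derivative estimate from the original proof. It too can be obtained by algebra.

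\begin{proposition}
\label{prop:participation}
At every recommendation, each active vehicle has utility
\begin{equation}
u_i\ge R(1-a_i)^2-\frac{R\Delta}{S^*}-c_ie_i .
\label{eq:participation}
\end{equation}
\end{proposition}

\begin{proof}
In the same units and notation,
\[
q=A-q(S-1)=b+(1-q)\alpha-q\beta\le b+\Delta .
\]
Hence $u_i=1-q-b(1-b+\beta)\ge(1-b)^2-\Delta-b|\beta|$, which is \eqref{eq:participation} in the original units.
\end{proof}

A default route has utility zero, so $w_i$ strictly prefers its recommended route whenever the right side of \eqref{eq:participation} is positive. This contains the condition of \cite[Cor.~2]{jd2026}, which assumes $\Delta\le S^*/2$ and has $2(x_ie_i+\Delta)$ in place of $\Delta$.

\section{Discussion}
\label{sec:discussion}

\textit{Where the simplification comes from.} We compare with the argument as outlined in the main text of \cite{jd2026}, which defers the details to a supplement. For an active vehicle, that argument measures the best attainable utility and the realized utility separately against the utility at the targets. Both differences are of first order, and bounding them requires the realized total to stay away from zero. Their first-order parts are equal, however, and in \eqref{eq:identity} they have already canceled. The total enters a denominator only through the fraction $q\le1$, so no hypothesis on $\Delta$ is needed. Capping $a_i$ at $1$ brings the inactive vehicles into the same calculation. The proof does not even assume that the targets form an equilibrium of the continuous game: it applies to arbitrary nonnegative deviations, and the case $\Delta=0$ proves that fact.

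\textit{Tightness.} Take two vehicles with $R=x_1=x_2=1$ and costs $c_1=b$, $c_2=1-b$, where $0<b<1/2$. Then $S^*=1$, $b_1=b$, and the targets are $(1-b,\,b)$. Suppose that $w_1$ has routes of deviation $0$, $b$ and $1-b$, while $w_2$ has only its default route. The recommendation $(1-b,\,0)$ has $\Delta=b$, so \eqref{eq:main} gives $\varepsilon_1=b$. By switching to deviation $b$, vehicle $w_1$ keeps the whole budget and gains $b(1-2b)$. The ratio of this gain to $\varepsilon_1$ tends to $1$ as $b\to0$. Thus \eqref{eq:main} cannot be multiplied by an absolute constant below $1$, and the factor $1/b_i$ cannot be replaced by an absolute constant, even when $\Delta\le S^*/2$.

\textit{Assumptions and scope.} The condition on inactive vehicles cannot be dropped. In normalized units, suppose that a vehicle with $a_i>1$ is assigned weighted deviation $\beta>0$ while all others meet their targets. It gains at least $(a_i-1)\beta$ by returning to its default route, which exceeds $\Delta^2=\beta^2$ for small $\beta$. The proof also relies on fixed weights and linear costs. Finally, although \eqref{eq:main} is valid for large gaps, it then certifies little, since it exceeds the whole budget once $\Delta>S^*\sqrt{b_i}$.

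\section{Conclusion}
\label{sec:conclusion}

The approximate equilibrium theorem of Jaimes and Dina follows from AM--GM and one identity. In their model, the same calculation gives every vehicle a second-order bound for any recommendation that leaves the inactive vehicles on their default routes. We have not measured how close the bound comes to the actual gains on their road networks, and we leave open whether an equally short argument exists for nonlinear travel costs.

\end{document}
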